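# Tree Moments and the Sample Complexity of Estimating Learnability, with an Application to Property Testing in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled examples are needed to decide whether a class of predictors fits the data. The covariates are standard Gaussian in $\mathbb R^d$, the labels come from a finite set and are otherwise arbitrary, and each predictor uses a fixed number of unknown linear features. We associate with the data a family of moments indexed by trees. We show that distinguishing two multi-index models takes $\Theta(d^{1-1/k})$ examples, where $k$ is the size of the smallest tree on which their moments differ. We then show that, for every compact class and every nontrivial pair of thresholds, deciding whether the minimum risk is small or large takes $\Theta(d^{1-1/\kappa})$ examples for some $\kappa\in\{1,2,\dots,\infty\}$, which we identify. Every sublinear rate is attained in polynomial time. Finally, we characterize the compact classes of classifiers that can be tested with $o(d)$ random examples, and we show that every exponent occurs.

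*Keywords:* learnability, minimum risk, property testing, tolerant testing, multi-index models, Hermite tensors, tree moments, Fisher information, sublinear sample complexity

## 1 Introduction

Deciding whether a good predictor exists can take far fewer examples than finding one. This fact is used in noise variance estimation (Dicker, 2014), in assessing the value of a data set (Kong and Valiant, 2018) and in property testing (Goldreich et al., 1998; Balcan et al., 2012). Kong and Valiant (2018) showed that $O(\sqrt d)$ isotropic examples suffice to estimate the squared error of the best linear predictor. They obtained the same rate for the classification error under a Gaussian logistic model, and posed the extension to general model classes and losses as an open direction. In property testing, the corresponding question is which classes are easier to test than to learn (Goldreich et al., 1998).

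For random Gaussian examples, the known answers mostly concern linear predictors. Halfspaces can be tested with $\tilde\Theta(\sqrt d)$ examples (Matulef et al., 2010; Balcan et al., 2012; Harms, 2019), although order $d$ examples are necessary without distributional assumptions (Chen et al., 2026). General classes with few linear features and bounded surface area have dimension-free tolerant testers, but these make queries (De et al., 2021). Work on multi-index models has concentrated on recovering the hidden directions and on detecting a model against pure noise (Damian et al., 2024, 2025; Joshi et al., 2025; Troiani et al., 2025).

In this paper we answer both questions for standard Gaussian covariates, finite label sets and all compact classes with a fixed number of linear features. The sample complexity always has one of the orders
$$1,\quad d^{1/2},\quad d^{2/3},\quad d^{3/4},\quad\dots,\quad d .$$
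No logarithmic factors occur, and neither do rates such as $d^{0.6}$ or $d/\log d$. For instance, at small fixed accuracy, testing for a slab $\{1<u\cdot x<2\}$ with unknown unit normal $u$ takes $\Theta(d^{2/3})$ examples. Testing for an intersection of two halfspaces takes $\Theta(d)$.

The exponent is determined by contractions of Hermite tensors along trees. Such contractions are familiar invariants (Kunisky et al., 2024), and trees are known to govern low-degree estimation of a rank-one matrix (Montanari and Wein, 2022). Our estimators extend the U-statistics of Kong and Valiant (2018), who obtain exponents between $1/2$ and $1$ from a different source, an unknown covariance.

The main difficulty is the lower bound. Once $n\gg\sqrt d$, both hypotheses may be far from pure noise, so neither can be compared with it. Problems of this kind have been studied for low-degree tests (Rush et al., 2023), whereas we need a bound for all tests. We align the two models and interpolate between them. We bound the Fisher information along the path by a quantity involving a single new example, and we control that quantity by a version of the cavity method (Talagrand, 2011).

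Section 2 collects the background. Section 3 defines tree moments and treats pairs of models. Section 4 describes the models that tree moments cannot separate. Section 5 gives the main theorem on the minimum risk. Section 6 explains how tree moments are estimated, Section 7 applies the results to property testing, and Section 8 concludes. The proofs are in the supplementary material.

## 2 Review of Background Material

Here we recall what is needed about multi-index models, Hermite tensors and risk minimization. Throughout, $d$ is sufficiently large and all parameters other than $d$ and the sample size $n$ are fixed. Constants $c,C$ may depend on the fixed parameters. We set $1/\infty=0$.

### 2.1 Models, Embeddings and Projections

Fix a finite label set $\mathcal Y$ with $|\mathcal Y|\ge2$. A *model* on $\mathbb R^s$ is a measurable map $p=(p_y)_{y\in\mathcal Y}$ from $\mathbb R^s$ to probability vectors. It generates an example by drawing $z\sim N(0,I_s)$ and then the label $y$ with probability $p_y(z)$. A classifier is a model with values in $\{0,1\}^{\mathcal Y}$.

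Let $\mathrm{St}(d,s)$ be the set of *frames*, that is, $d\times s$ matrices with orthonormal columns. For $W\in\mathrm{St}(d,s)$, the *embedding* $p^W(x)=p(W^\top x)$ is a multi-index model on $\mathbb R^d$. Two models are *equivalent* if they have a common embedding.

The *projection* of $p$ on a frame $E$ is $p_E(u)=\mathbb E[p(z)\mid E^\top z=u]$. For a subspace $V$, we write $z_V$ for the component of $z$ in $V$, and $p_V$ for the projection of $p$ on an orthonormal basis of $V$.

The *sample complexity* of distinguishing two sets of models on $\mathbb R^d$ is the least $n$ for which some test on $n$ independent examples is correct with probability at least $2/3$ on every member of both sets. Let $M_n(p)$ be the law of $n$ examples from $p^W$, where $W$ is drawn once, uniformly from $\mathrm{St}(d,s)$. Distinguishing the embeddings of $p$ from those of $q$ requires $\mathrm{TV}(M_n(p),M_n(q))\ge1/3$.

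### 2.2 Hermite Tensors

We write $A\cdot A'$ and $|A|$ for the Euclidean inner product and norm of tensors. For matrices $\|\cdot\|$ is the operator norm, and for functions it is the Gaussian $L^2$ norm. The following facts are standard (Janson, 1997).

The symmetric tensors $H_j(z)$ are defined by $e^{u\cdot z-|u|^2/2}=\sum_j u^{\otimes j}\cdot H_j(z)/j!$. For $g\in L^2$ put $T_j(g)=\mathbb E[g(z)H_j(z)]$, viewed also as a multilinear form. Terms of different degrees are orthogonal, and
$$g=\sum_j\frac{T_j(g)\cdot H_j}{j!},\qquad \|g\|^2=\sum_j\frac{|T_j(g)|^2}{j!},\qquad \mathbb E(A\cdot H_j)^2\le j!\,|A|^2. \tag{1}$$

If $z,\xi$ are jointly Gaussian, each standard, with $K=\mathbb E\,\xi z^\top$, then
$$\mathbb E[A\cdot H_j(z)\mid\xi]=(K^{\otimes j}A)\cdot H_j(\xi). \tag{2}$$
Thus embedding applies $W^{\otimes j}$ to $T_j(p_y)$, and projection applies $(E^\top)^{\otimes j}$. Also, if $g$ has no terms of degree $0$ or $1$, then
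$$|\mathbb E\,g(z)g(\xi)|\le\|K\|^2\|g\|^2. \tag{3}$$

Finally, if $A$ is a tensor over a subspace orthogonal to $u$, then
$$(u\cdot z)\,(A\cdot H_j(z))=(u\otimes A)\cdot H_{j+1}(z). \tag{4}$$

### 2.3 Risk Minimization

A *loss class* with $r$ features is a nonempty $L^2$-compact set $\mathcal L$ of tuples $\ell=(\ell_y)_{y\in\mathcal Y}$ of real functions on $\mathbb R^r$. The *minimum risk* of a model $p$ on $\mathbb R^d$ is
$$R(p)=\min_{\ell\in\mathcal L,\ W\in\mathrm{St}(d,r)}\mathbb E\,\ell_y(W^\top x).$$
One example is the zero-one loss of intersections of $r$ halfspaces. Another is the logistic loss of ReLU networks with a fixed architecture, $r$ first-layer units and weights of bounded norm. Approximation by bounded Lipschitz functions shows that $(\ell,W)\mapsto\ell(W^\top\cdot)$ is continuous into $L^2$, so the minimum is attained.

For a model $p$ on $\mathbb R^s$, all embeddings in dimension $d\ge s+r$ have the same minimum risk,
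$$\bar R(p)=\min_{\ell\in\mathcal L,\ \|A\|\le1}\mathbb E\,\ell_y\big(A^\top z+(I-A^\top A)^{1/2}\xi\big). \tag{5}$$
Here $A$ is an $s\times r$ matrix and $\xi$ is an independent standard Gaussian. When $s\ge r$ we have $\bar R(p)\le R(p)$.

The value $R(p)$ can be estimated to any fixed accuracy from $O(d)$ examples. To do so, approximate $\mathcal L$ by finitely many bounded Lipschitz tuples, approximate $\mathrm{St}(d,r)$ by a net of size $e^{O(d)}$, and apply Hoeffding's inequality to each empirical risk.

## 3 Tree Moments and the Separation Order

We now define the invariants that determine the sample complexity. All trees have vertices labeled by elements of $\mathcal Y$, and $|\tau|$ is the number of vertices of $\tau$.

**Definition 1.** Let $\tau$ be a rooted tree whose root has label $y$ and subtrees $\tau_1,\dots,\tau_j$, where $j\ge0$. Its *witness vector* and *tree moment* are
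$$v_\tau(p)=T_{j+1}(p_y)(v_{\tau_1},\dots,v_{\tau_j},\,\cdot\,),\qquad t_\tau(p)=T_j(p_y)(v_{\tau_1},\dots,v_{\tau_j}).$$

For a single vertex, $t_\tau$ is a class probability and $v_\tau$ is the class mean weighted by that probability. Stars give the Hermite moments of the data projected on the class means. Deeper trees use these projections to generate further directions.

The number $t_\tau$ is the contraction of one tensor per vertex along the edges, so it does not depend on the root. In particular, $v_\tau\cdot v_\sigma$ is the moment of the tree obtained by joining the two roots with an edge.

We have $v_\tau(p^W)=Wv_\tau(p)$, so embeddings preserve tree moments. Induction on $|\tau|$ also gives
$$v_\sigma(p)\in V\ \text{ for all }|\sigma|<K\quad\Longrightarrow\quad t_\tau(p_V)=t_\tau(p)\ \text{ for all }|\tau|\le K. \tag{6}$$

**Definition 2.** The *separation order* $k(p,q)$ is the least $|\tau|$ such that $t_\tau(p)\ne t_\tau(q)$. It is $\infty$ if there is no such tree.

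**Theorem 1.** *Let $p,q$ be fixed models that are not equivalent, and let $k=k(p,q)$. The sample complexity of distinguishing their embeddings in $\mathbb R^d$ is $\Theta(d^{1-1/k})$. Moreover, if $2\le k<\infty$ and $n\le d/8$, then*
$$\mathrm{TV}\big(M_n(p),M_n(q)\big)^2\le C\Big(\frac{n^k}{d^{k-1}}+\frac nd\Big). \tag{7}$$

*Proof.* Given in Section 9.

Stars alone do not determine the exponent. The next example is modeled on the staircase functions of Abbe et al. (2022).

**Lemma 1.** *Let $\mathcal Y=\{\pm1\}$, $\chi_i(z)=\prod_{l\le i}\operatorname{sign}z_l$ and $p_y=\frac12+\frac y{2J}\sum_{i=1}^J\chi_i$. Obtain $q$ by deleting the term $\chi_J$. Then $k(p,q)=2^J$.*

*Proof.* Given in Section 10.

Detecting the last step of this staircase therefore takes $\Theta(d^{1-2^{-J}})$ examples.

## 4 The Core of a Model

We next describe the case $k=\infty$.

**Definition 3.** A subspace $V$ is *saturated* for $p$ if $\mathbb E[z_{V^\perp}\mid y,z_V]=0$. Let $V(p)$ be the span of all witness vectors of $p$. The *core* of $p$ is $p_{V(p)}$.

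**Lemma 2.** *The space $V(p)$ is the smallest saturated subspace, and $k(p,p_V)=\infty$ for every saturated $V$. Moreover, $k(p,q)=\infty$ if and only if the cores of $p$ and $q$ agree up to an isometry.*

*Proof.* Given in Section 11.

Subspaces generated by successive conditional means also arise in the recovery of multi-index models (Troiani et al., 2025; Damian et al., 2025). Lemma 2 parallels the correspondence between tree counts and color refinement in graphs (Dvořák, 2010; Dell et al., 2018).

**Lemma 3.** *If $V$ is saturated for a fixed model $p$, then $\mathrm{TV}(M_n(p),M_n(p_V))^2\le Cn/d$.*

*Proof.* Given in Section 12.

Together with Theorem 1, this shows that two fixed models can be distinguished with $o(d)$ examples exactly when their cores differ.

## 5 The Sample Complexity of the Minimum Risk

We now drop the assumption that the data follow a multi-index model. Fix a loss class and thresholds $\varepsilon_1<\varepsilon_2$. Given examples from an arbitrary model $p$ on $\mathbb R^d$, the *learnability problem* is to distinguish $R(p)\le\varepsilon_1$ from $R(p)\ge\varepsilon_2$. Define
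$$\kappa=\sup\{k(p,q):\ \bar R(p)\le\varepsilon_1,\ \bar R(q)\ge\varepsilon_2\},$$
where $p,q$ range over models of all finite dimensions. We call the thresholds *nontrivial* if at least one such pair exists, and we assume this throughout.

**Theorem 2.** *The sample complexity of the learnability problem is $\Theta(d^{1-1/\kappa})$. If $\kappa<\infty$, it is attained by a test that uses a number of arithmetic operations polynomial in $d$.*

*Proof.* Given in Section 13.

In particular, any learnability problem that can be solved with $o(d)$ examples can be solved with $O(d^{1-c})$ examples in polynomial time. Whether this happens is decided in dimension $2r$.

**Theorem 3.** *We have $\kappa=\infty$ if and only if there are a model $p$ of dimension at most $2r$ and a saturated subspace $V$ such that*
$$\bar R(p)\le\varepsilon_1\qquad\text{and}\qquad\bar R(p_V)\ge\varepsilon_2 .$$

*Proof.* Given in Section 14.

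## 6 Computing Tree Moments from a Sample

Let $|\tau|=k\le n$. Assign to each vertex its own block of $\lfloor n/k\rfloor$ examples. For a choice of one example $(x_i,y_i)$ at each vertex $i$, contract the tensors
$$\mathbf 1\{y_i=\text{label of }i\}\,H_{\deg i}(x_i)$$
along the edges of $\tau$. Let $\hat t_\tau$ be the average over all choices. It can be computed with $(nd)^{O(k)}$ operations, and it needs no estimate of any witness vector.

**Lemma 4.** *For every model $p$ on $\mathbb R^d$, the estimator $\hat t_\tau$ is unbiased and*
$$\operatorname{Var}\hat t_\tau\le C_k\sum_{j=1}^k\frac{d^{j-1}}{n^j},$$
*where $C_k$ depends only on $k$.*

*Proof.* Given in Section 15.

Hence $O(d^{1-1/k})$ examples suffice to estimate all moments of trees with at most $k$ vertices to any fixed accuracy.

## 7 Property Testing from Random Examples

Let $\mathcal C$ be a nonempty $L^2$-compact set of classifiers on $\mathbb R^r$, and let $\mathcal L$ consist of their zero-one losses. An *$\varepsilon$-tester* receives examples labeled by an arbitrary classifier $F$ on $\mathbb R^d$. It must distinguish $R(F)=0$ from $R(F)\ge\varepsilon$.

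We take $0<\varepsilon<1/2$. Uniformly random labels show that the thresholds $(0,\varepsilon)$ are nontrivial, and we write $\kappa(\varepsilon)$ for the corresponding value of $\kappa$.

**Theorem 4.** *For all but countably many $\varepsilon$, the sample complexity of $\varepsilon$-testing is $\Theta(d^{1-1/\kappa(\varepsilon)})$. Furthermore:*

1. *If every $f\in\mathcal C$ is almost everywhere a function of $z_{V(f)}$, then for every $\varepsilon$ there is $c>0$ such that $O(d^{1-c})$ examples suffice.*
2. *Otherwise the sample complexity is $\Theta(d)$ for all sufficiently small $\varepsilon$.*

*Proof.* Given in Section 16.

An orthogonal map that preserves $f$ fixes every witness vector of $f$. For a wedge in the plane with its apex at the origin, $V(f)$ therefore lies on the bisector. So intersections of two halfspaces fall under the second case, and testing them takes as many examples as learning them, up to a constant. The same holds for a centered slab, where $V(f)=\{0\}$.

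The intermediate exponents already occur for a single classifier with one feature.

**Theorem 5.** *Let $f:\mathbb R\to\{0,1\}$ be a step function with exactly $m\ge1$ jumps and $\mathbb E[zf(z)]\neq0$. For all sufficiently small $\varepsilon$, the sample complexity of $\varepsilon$-testing $\mathcal C=\{f\}$ is $\Theta(d^{m/(m+1)})$.*

*Proof.* Given in Section 17.

The case $m=1$ gives the familiar rate $\sqrt d$ for halfspaces. The case $m=2$ gives $d^{2/3}$ for every slab that is not centered.

## 8 Conclusion

We determined how the sample complexity of deciding learnability depends on the dimension, for Gaussian covariates and any compact class with a fixed number of linear features. The exponent is given by the size of the trees needed to separate small risk from large risk. The problem requires order $d$ examples exactly when projection on a saturated subspace can turn a small risk into a large one.

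The constants in Theorem 2 come from compactness, and we do not determine their dependence on the thresholds. We also do not treat unknown covariance or infinite label sets.

---

# SUPPLEMENTARY MATERIAL

## 9 Proof of Theorem 1

We use Lemmas 2–4, whose proofs do not depend on this section. In Sections 9.1–9.4 we assume $2\le k<\infty$. The two models then have the same class probabilities $\pi_y$, and we discard the labels with $\pi_y=0$.

### 9.1 Aligning the Two Models

Embedding or rotating a model does not change $M_n$. Once both models are placed in a common space $\mathbb R^s$, we write
$$p_\lambda=(1-\lambda)p+\lambda q,\qquad\Delta=q-p.$$

**Lemma 5.** *There are such a placement, an orthonormal basis $e_1,\dots,e_s$ and integer weights $\omega_a\ge1$ such that, for all $y$, $\lambda$ and $j\ge0$,*
$$T_{j+1}(p_{\lambda,y})(e_a,e_{c_1},\dots,e_{c_j})=0\quad\text{if }\textstyle\sum_l\omega_{c_l}<\omega_a-1, \tag{8}$$
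$$T_j(\Delta_y)(e_{c_1},\dots,e_{c_j})=0\quad\text{if }\textstyle\sum_l\omega_{c_l}<k-1. \tag{9}$$

*Proof.* Let $h=\lfloor(k-1)/2\rfloor$. The witness vectors with $|\tau|\le h$ have the same Gram matrix under $p$ and $q$. We can therefore place the models so that $v_\tau(p)=v_\tau(q)$ whenever $|\tau|\le h$.

A *mixed tree* has each vertex marked $p$ or $q$, and uses the tensor of that model at that vertex. By induction, the witness vector of a mixed tree with at most $h$ vertices does not depend on the marks.

Now take a mixed tree with at most $k-1$ vertices. Root it at a centroid, so that each subtree of the root has at most $h$ vertices. Its moment is $t_\tau(p)$ or $t_\tau(q)$, according to the mark of the root. These are equal, so the moment does not depend on the marks.

For $1\le i<k$, let $V_i$ be the span of the witness vectors of mixed trees with at most $i$ vertices. Put $V_0=\{0\}$ and $V_k=\mathbb R^s$. Choose an orthonormal basis adapted to this chain, with $e_a\in V_{\omega_a}\cap V_{\omega_a-1}^\perp$.

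In (8) and (9), each $e_{c_l}$ is a combination of witness vectors of mixed trees with at most $\omega_{c_l}$ vertices. Under the condition of (8), the vector $T_{j+1}(p_{\lambda,y})(\cdot,e_{c_1},\dots,e_{c_j})$ therefore lies in $V_{\omega_a-1}$, which is orthogonal to $e_a$. The left side of (9) is a combination of differences of moments of mixed trees that have at most $k-1$ vertices and differ in one mark. Each such difference is zero. ∎

We use this basis as coordinates from now on.

### 9.2 Reduction to One New Example

Fix $0<\lambda<1$. Draw $W$ uniformly, and then draw examples $(x_i,y_i)$ from $p_\lambda^W$. Let $D_n$ denote the first $n$ examples, and set
$$h_i=\frac{\Delta_{y_i}(W^\top x_i)}{p_{\lambda,y_i}(W^\top x_i)} .$$
We have $|\Delta_y|\le p_{\lambda,y}/(\lambda(1-\lambda))$ and $\sum_y\Delta_y=0$. So $h_i$ is bounded, and it has mean zero given $W$ and all the other examples.

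The derivative in $\lambda$ of the log density of $M_n(p_\lambda)$ is $\sum_{i\le n}\mathbb E[h_i\mid D_n]$. Let $I_n(\lambda)$ be its second moment, the Fisher information. Integrating the derivative of the density and applying the Cauchy–Schwarz inequality gives
$$\mathrm{TV}(M_n(p),M_n(q))\le\frac12\int_0^1\sqrt{I_n(\lambda)}\,d\lambda. \tag{10}$$

The next proof combines a leave-one-out covariance calculation, as in stability analysis (Bousquet and Elisseeff, 2002), with an averaging over sample sizes, as in the pinning lemma (Montanari, 2008).

**Lemma 6.** *Let $F_n=\mathbb E(\mathbb E[h_1\mid D_n])^2$. Then $I_n\le6nF_{2n}$.*

*Proof.* Fix $m\ge2$ and put $g_i=\mathbb E[h_i\mid D_m]$. Let $g_1'$ be the conditional mean of $h_1$ given $D_m$ with example 2 removed. Let $g_2'$ be the conditional mean of $h_2$ given $D_m$ with example 1 removed.

The variable $g_i$ is orthogonal to every function of the examples other than $i$. Hence
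$$\mathbb E(g_1-g_1')(g_2-g_2')=\mathbb E g_1g_2+\mathbb E g_1'g_2' .$$
Given $W$ and examples $3,\dots,m$, the variables $g_1',g_2'$ are independent and identically distributed. So $\mathbb Eg_1'g_2'\ge0$. Also $\mathbb E(g_i-g_i')^2=F_m-F_{m-1}$ for $i=1,2$. It follows that $\mathbb Eg_1g_2\le F_m-F_{m-1}$, and by exchangeability
$$I_m\le mF_m+m^2(F_m-F_{m-1}).$$

The sequence $F_m$ is nondecreasing, so some $m\in(n,2n]$ satisfies $F_m-F_{m-1}\le F_{2n}/n$. For this $m$ we get $I_m\le6nF_{2n}$. Finally $I_n\le I_m$, because the score of $D_n$ is the conditional mean of the score of $D_m$. ∎

### 9.3 Averaging over a Random Frame

**Lemma 7.** *Let $U$ be uniform on $\mathrm{St}(D,s)$, and let $\xi_1,\dots,\xi_j$ be independent standard Gaussians in $\mathbb R^D$. If $G\in L^2(\mathbb R^{sj})$ has Gaussian mean $\bar G$, then*
$$\mathbb E_\xi\big(\mathbb E_U\,G(U^\top\xi_1,\dots,U^\top\xi_j)-\bar G\big)^2\le\frac{s^2}D\|G\|^2 .$$

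*Proof.* Since $U$ and $-U$ have the same law, we may replace $G$ by its even part. Then $G-\bar G$ has no terms of degree $0$ or $1$. Expand the square with an independent copy $U'$, apply (3), and use $\mathbb E|U^\top U'|^2=s^2/D$. ∎

### 9.4 Moments of the Posterior

Let $0\le n\le d/4$ and $\alpha=n/d$. Write $\langle\cdot\rangle_n$ for the expectation over $W$ given $D_n$. All constants in this subsection are uniform in $\lambda$.

Let $P$ be the projector on the span of $x_1,\dots,x_n$. Put $B=PW$, with columns $b_a$, and $S=B^\top B$. The covariates are independent of $W$. So for $n\ge1$ and a unit vector $u$, the variable $u^\top Su$ has the $\mathrm{Beta}(n/2,(d-n)/2)$ law. This gives, for each integer $w\ge0$,
$$\mathbb E\|S\|^w\le C\alpha^w,\qquad\mathbb E\|S-\alpha I\|^2\le C/d. \tag{11}$$

The likelihood depends on $W$ only through $B$. Hence, given $D_n$ and $B$,
$$W=B+U(I-S)^{1/2}, \tag{12}$$
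where $U$ is a uniform frame in the range of $I-P$.

For a tuple $\mathbf a=(a_1,\dots,a_j)$, put $\omega(\mathbf a)=\sum_l\omega_{a_l}$ and $b_{\mathbf a}=b_{a_1}\otimes\dots\otimes b_{a_j}$. Let $\mathcal P(w)$ be the statement that, for some $C$,
$$\mathbb E\,|\langle b_{\mathbf a}\rangle_n|^2\le C(\alpha^w+1/d)\qquad\text{whenever }n\le d/4\text{ and }\omega(\mathbf a)\ge w .$$

We first derive bounds for new examples. Let $x_1',\dots,x_j'$ be new independent covariates, held fixed inside $\langle\cdot\rangle_n$. For fixed labels $\mathbf y=(y_1',\dots,y_j')$ define
$$L=\prod_{l=1}^jp_{\lambda,y_l'}(W^\top x_l'),\qquad Y=\prod_{l=1}^j(We_{a_l})\cdot(I-P)x_l',\qquad\pi_{\mathbf y}=\prod_{l=1}^j\pi_{y_l'} .$$

**Lemma 8.** *Fix $j$ and $w$.*

- *(a) We have $\Pr(\langle L\rangle_n<\pi_{\mathbf y}/2)\le C(\alpha^w+1/d)$.*
- *(b) If $\mathcal P(w)$ holds and $\omega(\mathbf a)-j\ge w$, then $\mathbb E\langle LY\rangle_n^2\le C(\alpha^w+1/d)$.*
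- *(c) If $\mathcal P(k-1)$ holds, then $\mathbb E\langle\Delta_y(W^\top x_1')\rangle_n^2\le C(\alpha^{k-1}+1/d)$.*

*Proof.* In (c) take $j=1$ and $w=k-1$. Let $G$ be $L$, $LY$ or $\Delta_y(W^\top x_1')$. Given $W$ and $D_n$, its second moment is at most $1$.

By (12), once $D_n$, $B$ and the vectors $Px_l'$ are fixed, $G$ is a function of the vectors $U^\top x_l'$. Let $\Phi$ be its mean over the components $(I-P)x_l'$. This mean does not depend on $U$. Lemma 7, followed by Jensen's inequality over $B$, gives
$$\mathbb E(\langle G\rangle_n-\langle\Phi\rangle_n)^2\le C/d. \tag{13}$$
The function $\Phi$ factors as $\prod_l\Gamma_l(x_l')$.

For (a), $\Gamma_l$ is the integral of $p_{\lambda,y_l'}$ against $N(B^\top x_l',I-S)$. Hence
$$|\Gamma_l-\pi_{y_l'}|\le C(|B^\top x_l'|+\|S\|).$$
This follows from Pinsker's inequality when $\|S\|\le1/2$ and is trivial otherwise. All factors lie in $[0,1]$, so (11) gives $\mathbb E|\langle\Phi\rangle_n-\pi_{\mathbf y}|^{2w}\le C\alpha^w$. Markov's inequality, applied to this bound and to (13), proves (a).

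For (b) and (c), equations (2) and (4) give
$$\Gamma_l(x)=\sum_{m\ge0}\frac{(B^{\otimes m}A_{l,m})\cdot H_m(x)}{m!} .$$
In case (c), $A_{1,m}=T_m(\Delta_y)$. In case (b), since $W^\top(I-P)W=I-S$,
$$A_{l,m}=T_{m+1}(p_{\lambda,y_l'})\big((I-S)e_{a_l},\,\cdot\,\big).$$
In both cases $|A_{l,m}|^2\le(m+1)!$ by (1).

Consider $\Phi$ as a function of the new covariates. Its part of total degree $i$ has squared norm at most $(i+1)^{2j}\|S\|^i$. So when $\|S\|\le1/2$, its part of degree at least $w$ has squared norm at most $C\|S\|^w$. The same holds when $\|S\|>1/2$, because $\|\Phi\|\le1$. By (11) and Jensen's inequality, the posterior mean of this part has second moment at most $C\alpha^w$.

The part of degree less than $w$ has a bounded number of terms. In case (b), replace $I-S$ by $(1-\alpha)I$ in these terms. By (11), the error has second moment at most $C/d$. What remains, in either case, is a combination with bounded deterministic coefficients of terms
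$$b_{\mathbf c}\cdot\big(H_{m_1}(x_1')\otimes\dots\otimes H_{m_j}(x_j')\big).$$
In case (b), equation (8) shows that a nonzero coefficient requires $\omega(\mathbf c)\ge\sum_l(\omega_{a_l}-1)\ge w$. In case (c), equation (9) gives $\omega(\mathbf c)\ge w$.

By (1), the posterior mean of each such term has second moment at most $C\,\mathbb E|\langle b_{\mathbf c}\rangle_n|^2$. Now apply $\mathcal P(w)$ and (13). ∎

**Lemma 9.** *The statement $\mathcal P(w)$ holds for every integer $w\ge0$.*

*Proof.* We use induction on $w$. The case $w=0$ is trivial. Let $w\ge1$, and let $\mathbf a$ have length $j$ and weight at least $w$. We have $|b_{\mathbf a}|^2\le\|S\|^j\le1$. So (11) gives the claim when $j\ge w$, and also when $n<w$. We may assume $1\le j<w\le n$.

*Step 1: expansion in the examples.* Let $X$ have rows $x_1^\top,\dots,x_n^\top$. Then $B=X^\top\zeta$ with $\zeta=(XX^\top)^{-1}XW$. The entries of $\zeta$ are
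$$\zeta_{ia}=\frac{(We_a)\cdot x_i^\perp}{|x_i^\perp|^2},$$
where $x_i^\perp$ is the component of $x_i$ orthogonal to the other $n-1$ covariates.

We have $\Pr(\|X\|>\sqrt d+\sqrt n+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus $\|X\|^2\le4d$ outside an event of probability $e^{-d/8}$, and
$$\mathbb E|\langle b_{\mathbf a}\rangle_n|^2\le e^{-d/8}+(4d)^j\sum_{i_1,\dots,i_j}\mathbb E\Big\langle\prod_l\zeta_{i_la_l}\Big\rangle_n^2. \tag{14}$$

The vector $x_i^\perp$ is independent of $W$, and $|x_i^\perp|^2\sim\chi^2_{d-n+1}$. So $\zeta_{ia}$ is $O(1/d)$ in $L^m$ for each fixed $m$. There are $O(n^{j-1})$ tuples with a repeated index. By the Jensen and Hölder inequalities, they contribute at most $Cn^{j-1}/d^j\le C/d$ to (14).

*Step 2: distinct indices.* By exchangeability, it suffices to consider the last $j$ examples. Write $x_l'=x_{n-j+l}$. From here on, define $P$, $L$ and $Y$ relative to $D_{n-j}$.

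Given $W$ and $D_{n-j}$, the vectors $\tilde x_l=(I-P)x_l'$ are independent standard Gaussians in a space of dimension $D=d-n+j$. Let $Q_l$ project on the span of the $j-1$ vectors $\tilde x_i$ with $i\neq l$. Then $x^\perp_{n-j+l}=\tilde x_l-Q_l\tilde x_l$.

Given also $Q_l$, the variable $(We_a)\cdot Q_l\tilde x_l$ is centered Gaussian with variance $|Q_lWe_a|^2$. This variance is $O(1/d)$ in each $L^m$, because $Q_l$ is a uniformly random projector of bounded rank. Also $D/|x^\perp_{n-j+l}|^2=1+O(d^{-1/2})$ in each $L^m$. Hölder's inequality now gives
$$\mathbb E\Big(D^j\prod_l\zeta_{n-j+l,\,a_l}-Y\Big)^2\le C/d .$$
Substituting in (14), we obtain
$$\mathbb E|\langle b_{\mathbf a}\rangle_n|^2\le C\alpha^j\,\mathbb E\langle Y\rangle_n^2+C/d. \tag{15}$$

*Step 3: removing the last $j$ examples.* Given $D_{n-j}$ and the covariates $x_l'$, the last $j$ labels equal $\mathbf y$ with probability $\langle L\rangle_{n-j}$. Bayes' rule, with $0/0=0$, gives
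$$\mathbb E\langle Y\rangle_n^2=\sum_{\mathbf y}\mathbb E\,\frac{\langle LY\rangle_{n-j}^2}{\langle L\rangle_{n-j}} .$$

Fix $\mathbf y$. By Lemma 8(b) and $\mathcal P(w-j)$, the event on which the denominator is at least $\pi_{\mathbf y}/2$ contributes at most $C(\alpha^{w-j}+1/d)$. Its contribution to (15) is at most $C(\alpha^w+1/d)$.

By Lemma 8(a), the complementary event has probability $\beta\le C(\alpha^w+1/d)$. Since $0\le L\le1$, the Cauchy–Schwarz inequality bounds the ratio by $\langle Y^2\rangle_{n-j}$, which is bounded in $L^w$. By the Hölder and Young inequalities, the contribution of this event to (15) is at most
$$C\alpha\,\beta^{1-1/w}\le C(\alpha^w+\beta).$$
This proves $\mathcal P(w)$. ∎

### 9.5 Completion of the Proof

Let $2\le k<\infty$ and $1\le n\le d/8$. By exchangeability and Bayes' rule,
$$F_{2n}=\sum_y\mathbb E\,\frac{\langle\Delta_y(W^\top x')\rangle_{2n-1}^2}{\langle p_{\lambda,y}(W^\top x')\rangle_{2n-1}} .$$
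The ratio is always at most $1/(\lambda(1-\lambda))$. Split according to whether its denominator is at least $\pi_y/2$. Lemmas 8(a), 8(c) and 9 give
$$F_{2n}\le\frac{C}{\lambda(1-\lambda)}\Big(\Big(\frac nd\Big)^{k-1}+\frac1d\Big).$$
Since $(\lambda(1-\lambda))^{-1/2}$ is integrable, Lemma 6 and (10) give (7).

For $n\le cd^{1-1/k}$ with $c$ small, the total variation distance is less than $1/3$. This is the lower bound. For $k=1$ the lower bound is trivial. For every finite $k$, the upper bound follows by estimating a separating tree moment with Lemma 4.

Now let $k=\infty$. By Lemma 2 the two cores have the same law $M_n$. Lemma 3 and the triangle inequality give the lower bound $\Omega(d)$.

For the upper bound, put $\mathrm{Br}(p)=1-\mathbb E|p(z)|^2$ and assume by symmetry that $\mathrm{Br}(q)\ge\mathrm{Br}(p)$. Take the single Brier loss $\ell_y=|\delta_y-p|^2$, where $\delta_y$ is the indicator vector of $y$. Then $\bar R(p)=\mathrm{Br}(p)$. Also $\bar R(q)-\mathrm{Br}(q)$ is the least squared $L^2$ distance between embeddings of $p$ and $q$. This minimum is attained, and it is positive because the models are not equivalent. So $\bar R(q)>\bar R(p)$, and $O(d)$ examples suffice by Section 2.3. ∎

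## 10 Proof of Lemma 1

An entry of $T_j(\chi_i)$ vanishes unless each index $1,\dots,i$ appears an odd number of times and no other index appears. The entries of $T_i(\chi_i)$ at permutations of $(1,\dots,i)$ equal $(2/\pi)^{i/2}$.

Consider trees in which each vertex carries a Hermite tensor of some combination of $1,\chi_1,\dots,\chi_J$. For the $i$th coordinate of a witness vector to be nonzero, distinct subtrees of the root must supply the indices $1,\dots,i-1$. By induction, the tree has at least $1+\sum_{l<i}2^{l-1}=2^{i-1}$ vertices.

Likewise, a nonzero moment in which some vertex carries $\chi_J$ needs at least $1+\sum_{l\le J}2^{l-1}=2^J$ vertices. Replacing $p$ by $q$ one vertex at a time gives $k(p,q)\ge2^J$.

Conversely, let $\tau_i$ have all labels $+1$ and subtrees $\tau_1,\dots,\tau_{i-1}$. Then $|\tau_i|=2^{i-1}$, so $v_{\tau_i}(p)\in\operatorname{span}(e_1,\dots,e_i)$. Its $i$th coordinate is a nonzero multiple of $\prod_{l<i}(v_{\tau_l}(p))_l$, and is therefore nonzero by induction.

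For $i<J$, these vectors use only tensors of order less than $J$, so they agree under $p$ and $q$. It follows that $v_{\tau_J}(p)-v_{\tau_J}(q)$ is a nonzero multiple of $e_J$, while $v_{\tau_J}(q)\perp e_J$. Thus $|v_{\tau_J}|^2$ differs between the models, and it is the moment of a tree with $2^J$ vertices. ∎

## 11 Proof of Lemma 2

A subspace $V$ is saturated if and only if $\mathbb E[p_y(z)(u\cdot z)\mid z_V]=0$ for all $y$ and all $u\perp V$. By (4) and the completeness of the Hermite expansion, this is equivalent to
$$T_{j+1}(p_y)(u_1,\dots,u_j,\,\cdot\,)\in V\quad\text{for all }y,\ j\ge0,\ u_1,\dots,u_j\in V. \tag{16}$$
The space $V(p)$ satisfies (16) by multilinearity. By induction, any space satisfying (16) contains every witness vector. Equation (6) then gives $k(p,p_V)=\infty$ for saturated $V$.

If $k(p,q)=\infty$, the witness vectors of the two models have equal inner products. So $v_\tau(p)\mapsto v_\tau(q)$ extends to an isometry from $V(p)$ onto $V(q)$. Equality of the tree moments says that this isometry matches the Hermite tensors restricted to the two spaces. By (1), the cores agree. The converse holds because a model has the same tree moments as its core. ∎

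## 12 Proof of Lemma 3

We apply the second moment argument for hidden directions (compare Diakonikolas et al., 2017) conditionally on $V$. Write $z=(z_1,z_2)\in V\oplus V^\perp$ and $W=(W_1,W_2)$, and put $q=p_V$. By convexity of total variation, it suffices to compare the two laws for fixed $W_1$. The frame $W_2$ is then uniform in a space of dimension $D=d-\dim V$.

Set $g_y(z_1,z_2)=p_y(z_1,z_2)/q_y(z_1)-1$ where $q_y>0$, and $g_y=0$ elsewhere. By saturation, $g_y(z_1,\cdot)$ has no terms of degree $0$ or $1$. Since $p_y^2\le p_y$, we also have $\mathbb E[q_yg_y^2]\le1$.

Let $W_2'$ be an independent copy of $W_2$, and put $K=W_2^\top W_2'$. By (3), the product of the two likelihood ratios of one example has mean at most $1+|\mathcal Y|\,|K|^2$ under $q^{W_1}$. Hence the chi-square divergence satisfies
$$1+\chi^2\le\mathbb E\exp(n|\mathcal Y|\,|K|^2)\le\mathbb E\exp(n|\mathcal Y|s^2K_{11}^2)\le\Big(1-\frac{2n|\mathcal Y|s^2}{D}\Big)^{-1/2}$$
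for $n\le cd$, where $s$ is the dimension of $p$. The second step is Hölder's inequality. The third holds because the even moments of a coordinate of a uniform unit vector are at most those of $N(0,1/D)$.

Thus $\mathrm{TV}^2\le\chi^2\le Cn/d$ for $n\le cd$. For larger $n$ the claim is trivial. ∎

## 13 Proof of Theorem 2

The models on $\mathbb R^s$ form a closed, bounded, convex subset of $L^2$. So every sequence of them has a subsequence that converges weakly to a model. For such sequences, weak convergence is equivalent to convergence of all Hermite tensors. It therefore implies convergence of tree moments.

**Lemma 10.** *Let $p_m$ be models on $\mathbb R^{d_m}$ with $d_m\to\infty$. Let $E_m\in\mathrm{St}(d_m,s)$, and suppose that $(p_m)_{E_m}$ converges weakly to $p$.*

- *(a) If $R(p_m)\ge\varepsilon_2$ for all $m$, then $\bar R(p)\ge\varepsilon_2$.*
- *(b) If $R(p_m)\le\varepsilon_1$ and the range of $E_m$ contains an optimal frame for $p_m$ for all $m$, then $\bar R(p)\le\varepsilon_1$.*

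*Proof.* For (a), fix $\ell$ and $A$ as in (5), and put
$$\bar\ell_y(z)=\mathbb E_\xi\,\ell_y\big(A^\top z+(I-A^\top A)^{1/2}\xi\big).$$
Consider the frame $W=E_mA+U(I-A^\top A)^{1/2}$, where $U$ is a uniform frame orthogonal to $E_m$. Apply Lemma 7 conditionally on $E_m^\top x$. It shows that $\mathbb E_U\ell_y(W^\top x)$ is within $O(d_m^{-1/2})$ of $\bar\ell_y(E_m^\top x)$ in $L^2$. Therefore
$$\varepsilon_2\le R(p_m)\le\sum_y\mathbb E\big[((p_m)_{E_m})_y\,\bar\ell_y\big]+o(1).$$
Let $m\to\infty$, and then minimize over $\ell$ and $A$.

For (b), write the optimal pair as $(\ell_m,E_mA_m)$. Along a subsequence, $(\ell_m,A_m)\to(\ell,A)$, and $\ell_m(A_m^\top\cdot)$ converges strongly in $L^2$. Pairing this with the weakly convergent models shows that $(\ell,A)$ has risk at most $\varepsilon_1$ under $p$. ∎

*Lower bound.* If $\kappa<\infty$, the supremum defining it is attained by some pair $p,q$. If $\kappa=\infty$, the same holds by Lemma 2 and Theorem 3, whose proof uses only Lemma 10 from this section. The two models are not equivalent, since their values of $\bar R$ differ. For large $d$, their embeddings lie on the two sides of the learnability problem. Theorem 1 gives the bound $\Omega(d^{1-1/\kappa})$.

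*Upper bound.* For $\kappa=\infty$ use Section 2.3. Let $\kappa<\infty$, and write $\mathbf t(p)=(t_\tau(p))_{|\tau|\le\kappa}$. We claim that there is $\eta>0$ such that
$$\|\mathbf t(p)-\mathbf t(q)\|_\infty\ge\eta \tag{17}$$
for every model $p$ with $\bar R(p)\le\varepsilon_1$ and every model $q$ of sufficiently large dimension with $R(q)\ge\varepsilon_2$.

Suppose not. Then there are such pairs $p_m,q_m$ with $\mathbf t(p_m)-\mathbf t(q_m)\to0$, where the dimension of $q_m$ tends to infinity. After embedding $p_m$, we may assume that its dimension also tends to infinity and that $R(p_m)\le\varepsilon_1$.

Project each model on a subspace containing an optimal frame and all its witness vectors with $|\tau|<\kappa$. These subspaces can be given a common dimension independent of $m$. By (6), the projections preserve $\mathbf t$.

Pass to weak limits $p,q$ along a subsequence. Then $\mathbf t(p)=\mathbf t(q)$, so $k(p,q)>\kappa$. Lemma 10 gives $\bar R(p)\le\varepsilon_1$ and $\bar R(q)\ge\varepsilon_2$. This contradicts the definition of $\kappa$ and proves (17).

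The set $\{\mathbf t(p):\bar R(p)\le\varepsilon_1\}$ is bounded, by (1), and does not depend on $d$. Fix a finite $\eta/4$-net inside it. By Lemma 4, $O(d^{1-1/\kappa})$ examples estimate $\mathbf t$ to within $\eta/4$ with probability at least $2/3$.

Declare the risk small exactly when the estimate is within $\eta/2$ of the net. When the estimate is accurate, this is correct for $R\le\varepsilon_1$ because $\bar R\le R$, and for $R\ge\varepsilon_2$ by (17). The running time is polynomial by Section 6. ∎

## 14 Proof of Theorem 3

If $p$ and $V$ exist, then $\kappa=\infty$ by Lemma 2. For the converse we use an energy increment argument, as in proofs of the strong regularity lemma (Alon et al., 2000).

Suppose that $\kappa=\infty$. For each $m\ge1$, choose models $p_m,q_m$ with $k(p_m,q_m)>(m+1)^m$. Embed them in dimensions tending to infinity, with $R(p_m)\le\varepsilon_1$ and $R(q_m)\ge\varepsilon_2$. Let $(\ell,W)$ be optimal for $p_m$. We suppress the dependence on $m$ in the objects that follow.

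For $0\le i\le m$, let $V_i$ be the span of the $v_\tau(p_m)$ with $|\tau|\le(m+1)^i$, and let $P_i$ project on it. The numbers $|P_iW|^2$ are nondecreasing and lie in $[0,r]$. So some $i<m$ satisfies
$$|(P_{i+1}-P_i)W|^2\le r/m .$$
Write $P_iW=E_1A_1$ and $(I-P_i)W=E_2A_2$, where $E_1,E_2$ are orthonormal bases of the respective column spaces. They are orthogonal to each other, and each has at most $r$ columns.

Let $j\le m$, and let $u_1,\dots,u_j\in V_i$ be unit vectors. The vector $T_{j+1}(p_{m,y})(u_1,\dots,u_j,\cdot)$ lies in $V_{i+1}$, since $1+j(m+1)^i\le(m+1)^{i+1}$. Hence every column $u$ of $E_2A_2$ satisfies
$$|T_{j+1}(p_{m,y})(u_1,\dots,u_j,u)|\le\sqrt{(j+1)!\,r/m}. \tag{18}$$

Since the tree moments agree up to size $(m+1)^m$, the map $v_\tau(p_m)\mapsto v_\tau(q_m)$ for $|\tau|\le(m+1)^i$ extends to an isometry $O$ on $V_i$. For the same reason, $(p_m)_{E_1}$ and $(q_m)_{OE_1}$ have equal Hermite tensors up to order $m$.

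Pass to a subsequence on which $E_1,E_2$ have fixed numbers of columns, $\ell,A_1,A_2$ converge, and $(p_m)_{(E_1,E_2)}$ converges weakly to a model $p'$ in the variables $(z_1,z_2)$. Keep the names $\ell,A_1,A_2$ for the limits. Three properties hold.

1. As in Lemma 10(b), $\mathbb E\,\ell_y(A_1^\top z_1+A_2^\top z_2)\le\varepsilon_1$ under $p'$.
2. The models $(q_m)_{OE_1}$ converge weakly to the projection of $p'$ on $z_1$. By Lemma 10(a), this projection has $\bar R\ge\varepsilon_2$.
3. By (18), (4) and completeness, $\mathbb E[A_2^\top z_2\mid y,z_1]=0$.

Let $p$ be the projection of $p'$ that retains $z_1$ and the component of $z_2$ in the range of $A_2$. Let $V$ be the space of $z_1$. The first property gives $\bar R(p)\le\varepsilon_1$, the second gives $\bar R(p_V)\ge\varepsilon_2$, and the third says that $V$ is saturated. ∎

## 15 Proof of Lemma 4

Let $\Psi$ be the contraction for one choice of examples. Independence and multilinearity give $\mathbb E\Psi=t_\tau(p)$.

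For a nonempty set $A$ of vertices, let $\Psi_A$ be the conditional mean of $\Psi$ given the examples at $A$. Two choices that share exactly the examples at $A$ have covariance at most $\mathbb E\Psi_A^2$. Therefore
$$\operatorname{Var}\hat t_\tau\le\sum_{A\ne\emptyset}\lfloor n/k\rfloor^{-|A|}\,\mathbb E\Psi_A^2 .$$

Dropping the label indicators at $A$ gives
$$|\Psi_A|\le\Big|\Theta_A\cdot\bigotimes_{i\in A}H_{\deg i}(x_i)\Big|.$$
Here $\Theta_A$ is the tensor product of one identity matrix for each edge inside $A$ with the contraction of the mean tensors outside $A$.

Contracting two tensors gives a norm at most the product of their norms. Each identity matrix has squared norm $d$, and a tree has at most $|A|-1$ edges inside $A$. So
$$|\Theta_A|^2\le d^{|A|-1}\prod_{i\notin A}(\deg i)! .$$
By (1), $\mathbb E\Psi_A^2\le d^{|A|-1}\prod_i(\deg i)!$. Summing over $A$ completes the proof. ∎

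## 16 Proof of Theorem 4

Theorem 2 gives the upper bound $O(d^{1-1/\kappa(\varepsilon)})$ for every $\varepsilon$. To transfer the lower bound, we show that an $\varepsilon$-tester must also reject every model $p$ with $R(p)>\varepsilon$, even if its labels are random.

Fix $d$ and $n$, and let $\beta>0$. Partition $\mathbb R^d$ into finitely many cells of Gaussian mass at most $\beta$, such that the cellwise average $p'$ of $p$ is within $\beta$ of $p$ in $L^2$. Form a random classifier $F$ by labeling the cells independently according to $p'$.

Two of the $n$ covariates share a cell with probability at most $n^2\beta$. So as $\beta\to0$, the law of a sample from $F$, averaged over $F$, tends in total variation to the law of a sample from $p$.

The error of a fixed classifier against $F$ has variance at most $\beta$, and its mean tends to the error of that classifier under $p$. The embeddings of $\mathcal C$ in $\mathbb R^d$ form a compact set. A finite net then shows that $R(F)\ge\varepsilon$ with probability tending to $1$. Hence the tester rejects $p$ with probability at least $2/3$.

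It follows that $\varepsilon$-testing needs $\Omega(d^{1-1/\kappa(\varepsilon')})$ examples for every $\varepsilon'\in(\varepsilon,1/2)$. The function $\kappa$ is monotone and takes countably many values, so it is locally constant outside a countable set. This proves the first claim.

For part 1, suppose that $\kappa(\varepsilon)=\infty$, and take $p$ and $V$ from Theorem 3. Since $\bar R(p)=0$, the model $p$ is equivalent to some $f\in\mathcal C$. Witness vectors commute with embeddings, so the label under $p$ is a function of $z_{V(p)}$. Since $V(p)\subseteq V$, the model $p$ is an embedding of $p_V$. This gives $\bar R(p_V)=0$, a contradiction.

For part 2, let $f\in\mathcal C$ fail to be a function of $z_{V(f)}$. Its core $q$ has Bayes error $\varepsilon_0>0$, so $\bar R(q)\ge\varepsilon_0$. Lemma 2 gives $k(f,q)=\infty$. Thus $\kappa(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$, and the bounds above apply. ∎

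## 17 Proof of Theorem 5

By Section 16, it suffices to show that $\kappa(\varepsilon)=m+1$ for all small $\varepsilon$. Every model with $\bar R=0$ is equivalent to $f$, so we only need to consider pairs $(f,q)$. Both directions use the argument behind the theorem of Chow (1961).

Suppose that $k(f,q)>m+1$. Let $c=\mathbb E[zf(z)]\ne0$, and let $v$ be the witness vector under $q$ of a single vertex with label $1$. The tree with two vertices shows that $u=v/c$ is a unit vector. The stars with $j\le m$ leaves and all labels $1$ give
$$\mathbb E_q[y\,H_j(u\cdot z)]=\mathbb E[fH_j],\qquad0\le j\le m .$$

Choose a polynomial $Q$ of degree $m$ that, away from its roots, is positive where $f=1$ and negative where $f=0$. Then
$$\mathbb E_q\big[(f(u\cdot z)-y)\,Q(u\cdot z)\big]=0 .$$
The integrand is nonnegative, so $y=f(u\cdot z)$ almost surely and $\bar R(q)=0$. Hence $\kappa(\varepsilon)\le m+1$.

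For the reverse inequality, consider the convex set of vectors $(\mathbb E[gH_j])_{0\le j<m}$, where $g:\mathbb R\to[0,1]$ is measurable. The vector of $f$ is an interior point. Otherwise a supporting hyperplane would give a nonzero polynomial $Q$ of degree less than $m$ such that $f$ maximizes $\mathbb E[gQ]$. That forces $f=\mathbf 1\{Q>0\}$ almost everywhere, which allows at most $m-1$ jumps.

It follows that, for some $g$ and some $\lambda\in(0,1)$, the function $q_1=(1-\lambda)g+\lambda/2$ has the same vector as $f$. Put $q_0=1-q_1$. All degrees in a tree with at most $m$ vertices are less than $m$, so $k(f,q)\ge m+1$.

The Bayes error of $q$ is at least $\lambda/2$, and so is $\bar R(q)$. Thus $\kappa(\varepsilon)\ge m+1$ for $\varepsilon\le\lambda/2$. ∎
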